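# Boundary Limit Theorems of Local Polynomial Threshold Estimators for Diffusion Processes with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial estimators are valued because they need no correction at the boundary of the design. When the volatility function of a jump diffusion is estimated from one path, the design fills the range of that path. We ask what the boundary of this range is and how the local polynomial threshold estimator behaves there. For jumps of finite variation, possibly of infinite activity, we prove that the range is a finite union of intervals and that the local time vanishes in it only at their endpoints. For Lévy processes we compute the mean number of intervals. At each endpoint the estimator converges at a slower rate, and its equivalent kernel remains random in the limit. The endpoints also govern the global errors: the maximal error has a limit law with no logarithmic normalization, while the integrated squared error gains a logarithmic factor whose constant is a sum over the endpoints.

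## 1. Introduction

The volatility of a price or an interest rate usually depends on its level. The levels of most concern in risk management are extreme ones: a record high, a record low, or the two sides of an interval that the price has jumped across. These are also the levels at which a high-frequency sample has the fewest observations.

Consider the model
$$dX_t=\mu_t\,dt+\sigma(X_t)\,dW_t+dJ_t,\qquad t\in[0,T],\tag{1}$$
where $W$ is a Brownian motion and $J$ is a pure jump process. The horizon $T$ is fixed, and $X$ is observed at $t_i=i\delta$, where $\delta=T/n$. Write $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. When $J=0$, one estimates $\sigma^2(x)$ by regressing $(\Delta_iX)^2/\delta$ on $X_{t_{i-1}}$ with a kernel of bandwidth $h$. Florens-Zmirou [11], Jacod [18] and Bandi and Phillips [3] proved central limit theorems for such estimators, and Fan and Zhang [10] studied local polynomial fits.

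In the presence of jumps, Mancini and Renò [19] discard the increments that exceed a threshold. Song and Wang [25] combine this device with local polynomial fitting. At a fixed level $x$, their estimator has asymptotic conditional variance
$$\frac{\delta}{h}\cdot\frac{2V\sigma^6(x)}{L(x)},\tag{2}$$
where $L(x)$ is the local time of $X$ at $x$ up to time $T$ and $V$ is a kernel constant.

One of the reasons given in [25] for using local polynomials is their automatic boundary correction. This property comes from regression with a design density bounded away from zero (Fan and Gijbels [9]). In model (1) the design density is $L/\sigma^2$. Its support is the closed range $\mathcal R$ of the path, and (2) says nothing about the boundary of $\mathcal R$, where $L=0$. With infinitely many jumps, it is not even clear that this boundary is a finite set.

The published global results that we know of stay away from the boundary. Hoffmann [15] works on the event that the local time is bounded below on the estimation interval. For the related problem of an integrated regressor, Duffy [8] obtains uniform rates on the set where the estimated local time exceeds $\varepsilon$, at the price of a factor $1/\varepsilon$.

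In this paper we ask: *what is the boundary of the design, and what does the estimator do there?* The answer has three parts.

- The range has finitely many components (Theorem 1). For a symmetric Lévy process, their mean number over a long exponential horizon tends to the ratio of total variance to Brownian variance (Theorem 2).
- At each endpoint the stochastic error has order $\sqrt\delta/h$ instead of $\sqrt{\delta/h}$. Its limit is built from a squared Bessel process, and it determines the law of the maximal error over $\mathcal R$ (Theorem 3).
- The variance part of the integrated squared error over $\mathcal R$ is asymptotic to $V\delta h^{-1}\log(1/h)\sum_e\sigma^6(e)$, where $e$ runs over the endpoints (Theorem 4).

Section 2 collects the probabilistic tools. Section 3 states the assumptions and results and compares them with earlier work. Section 4 contains the proofs.

## 2. Stable convergence and Brownian extrema

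We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$ satisfying the usual conditions.

**1) Stable convergence in law.**

Random elements $\Xi_n$ of a Polish space converge stably to $\Xi$, defined on an extension of the space, if $E[Hg(\Xi_n)]\to E[Hg(\Xi)]$ for all bounded $\mathcal F$-measurable $H$ and bounded continuous $g$. We write $\Xi_n\xrightarrow{\mathcal S-\mathcal L}\Xi$. The following properties are standard [1].

**Lemma 2.1.** *If $\Xi_n\xrightarrow{\mathcal S-\mathcal L}\Xi$ and $\varsigma$ is $\mathcal F$-measurable, then $(\varsigma,\Xi_n)\xrightarrow{\mathcal S-\mathcal L}(\varsigma,\Xi)$. Stable convergence is preserved by an absolutely continuous change of probability. It holds as soon as it holds on each event of a countable partition of $\Omega$.*

**2) Brownian motion near its minimum.**

We use two classical theorems; see [21]. By Ray's theorem, Brownian local time is positive throughout the interior of the range. By the theorem of Dvoretzky, Erdős and Kakutani, Brownian motion has no local point of increase or decrease.

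Throughout, $Z$ is a squared Bessel process of dimension four started at $0$, that is, the squared norm of a four-dimensional Brownian motion.

**Lemma 2.2.** *Let $\tau$ be the time of the minimum of $W$ on a fixed interval $[a,b]$. Put $R_t=W_t-W_\tau$, let $\lambda$ be the continuous occupation density of $R$ on $[a,b]$, and put $Z_h(v)=\lambda(hv)/h$.*

*(i) Almost surely, for every $\varepsilon>0$, we have $R_t\ge|t-\tau|^{1/2+\varepsilon}$ near $\tau$ and $v^{1+\varepsilon}\le\lambda(v)\le v^{1-\varepsilon}$ for small $v>0$. For small $v_0$,*
$$\int_v^{v_0}\frac{dy}{\lambda(y)}\sim\frac12\log\frac1v\qquad(v\downarrow0).$$

*(ii) As $h\to0$, $Z_h\xrightarrow{\mathcal S-\mathcal L}Z$ in $C[0,\infty)$, with $Z$ independent of $\mathcal F$. For disjoint intervals the convergence is joint and the limits are independent.*

*(iii) Let $\Omega_{h,\kappa}$ be the event that $Z_h(v)\ge v^{3/4}/\kappa$ and $Z_h(v')\le\kappa Z_h(v)$ for all $v,v'\in[1,h^{-1/2}]$ with $|v-v'|\le1$. Then $\lim_{\kappa\to\infty}\liminf_{h\to0}P(\Omega_{h,\kappa})=1$.*

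*Proof.* Given $\tau$, the paths $R_{\tau\pm t}$ are independent Brownian meanders (Denisov [7]). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process run for the same time (Imhof [16]). All the assertions survive an absolutely continuous change of measure. We may therefore take the two paths to be initial pieces of independent Bessel processes.

The total occupation density of each of these processes is a squared Bessel process of dimension two [24, Ch. XI]. By additivity and transience, $\lambda$ agrees near $0$ with a copy of $Z$.

The power bounds in (i) follow from the law of the iterated logarithm and the Dvoretzky–Erdős lower envelope in dimensions three and four [21]. The integral asymptotics are the ergodic theorem for the stationary process $e^tZ(e^{-t})$, since $E[1/Z(1)]=1/2$. Part (ii) follows from scaling, Blumenthal's zero–one law and the independence of Brownian increments. Part (iii) follows from scaling, because for large $v$ we have $Z(v)\ge v^{3/4}$, while $\sqrt Z$ oscillates by $O(\log v)$ on $[v,v+1]$. ∎

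**3) Sums with anticipating parameters.**

Write $A_n\prec B_n$ if, for every $\varepsilon>0$, almost surely $|A_n|\le n^\varepsilon B_n$ for all large $n$, simultaneously for all values of any other indices. Put $\xi_i=(\Delta_iW)^2-\delta$.

**Lemma 2.3.** *(i) If $M$ is a continuous local martingale with $M_0=0$, then for $a,y>0$ and $k\in\mathbb N$,*
$$P\Big(\sup_{t\le T}|M_t|>y\sqrt{\langle M\rangle_T+a},\ \langle M\rangle_T+a\le2^ka\Big)\le2ke^{-y^2/4}.$$

*(ii) Let $c_i(\theta)\prec n^C$ be $\mathcal F_{t_{i-1}}$-measurable. Suppose that $\theta$ ranges either over a deterministic set of at most $n^C$ points, or over $[-n,n]^d$ with Lipschitz constants $\prec n^C$. Then, uniformly in $\theta$,*
$$\max_{k\le n}\Big|\sum_{i\le k}c_i\xi_i\Big|+\frac1\delta\Big|\sum_{i\le n}c_i(\xi_i^2-2\delta^2)\Big|\prec\delta\Big(\sum_{i\le n}c_i^2\Big)^{1/2}+\delta^{10}.$$
*The bound on the first sum also holds on a coarser grid of step $m\delta$, with the factor $m\delta$ in place of $\delta$.*

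*Proof.* For (i), apply the exponential martingale inequality on each event $\{2^{j-1}a\le\langle M\rangle_T+a\le2^ja\}$.

For (ii), Itô's formula writes $\xi_i$ and $(\xi_i^2-2\delta^2)/\delta$ as integrals against $dW$ over $[t_{i-1},t_i]$. By Lévy's modulus of continuity, the integrands are $\prec\sqrt\delta$. Apply (i) with $y=\log n$, $a=\delta^{30}$ and $k=\lceil\log^2n\rceil$, followed by a union bound and the Borel–Cantelli lemma. In the second case, use a net of polynomially small mesh. ∎

**Remark 2.1.** Local polynomial weights are not adapted. Song and Wang [25] deal with this by replacing the moment matrix by its limit in probability. At an endpoint of the range this is impossible: the normalized matrix converges only in law, to a limit independent of $\mathcal F$, and the endpoint itself depends on the whole path. We use instead the uniformity in Lemma 2.3, which allows $\theta$ to be any random variable.

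## 3. Setting and Main results

Fix an integer $p\ge0$. Put $\pi(u)=(1,u,\dots,u^p)^\top$, $\iota=(1,0,\dots,0)^\top$ and $\mathbf K=K\pi$, where $K$ is a kernel. With $u_i=(X_{t_{i-1}}-x)/h$, let
$$S_n(x)=\frac\delta h\sum_{i=1}^n\mathbf K(u_i)\pi(u_i)^\top,\qquad l_i(x)=\frac\delta h\,\iota^\top S_n(x)^{-1}\mathbf K(u_i).$$
The local polynomial threshold estimator of [25] is
$$\hat\sigma_n^2(x)=\sum_{i=1}^nl_i(x)\frac{(\Delta_iX)^2}{\delta}\,1\{(\Delta_iX)^2\le\vartheta\}.\tag{3}$$
We set it to $0$ when $S_n(x)$ is singular. Its interior constants are
$$S=\int\mathbf K\pi^\top,\quad S^*=\int\mathbf K\mathbf K^\top,\quad V=\iota^\top S^{-1}S^*S^{-1}\iota,\quad\beta=\iota^\top S^{-1}\!\int u^{p+1}\mathbf K(u)\,du.$$
We also write $D=(\sigma^2)^{(p+1)}/(p+1)!$.

**Assumption 1.** In (1), $\mu$ is adapted and càdlàg, and $\sigma\in C^{p+1}(\mathbb R)$ is strictly positive. The process $J_t=\sum_{s\le t}\Delta J_s$ is adapted, and $|\Delta J|\le\Delta U$ for some $(\mathcal F_t)$-subordinator $U$.

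**Remark 3.1.** This covers all Lévy jumps of finite variation, with any compensator absorbed into $\mu$. In particular it covers the case of Blumenthal–Getoor index below one treated in [25]. By thinning, one may add a doubly stochastic compound Poisson process with bounded intensity. The process $X$ need not be Markov.

**Assumption 2.** The kernel $K$ is nonnegative, symmetric, Lipschitz and supported in $[-1,1]$, and $K(0)>0$.

**Remark 3.2.** The kernel in [25] is supported on $\mathbb R^+$. We take a two-sided kernel because a window lying to the right of a right endpoint of the range contains no data.

**Assumption 3.** $\log h/\log\delta\to\phi\in(0,1/2)$, and $\vartheta=\delta^\eta$ with $\max(1-\phi,\frac12+\phi)<\eta<1$.

**The boundary of the design.**

Let $\mathcal R$ be the closure of $\{X_t:0\le t\le T\}$, and let $N$ be its number of connected components. We call the points of $\mathcal E=\partial\mathcal R$ *edges*.

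**Theorem 1.** *Under Assumption 1, the following hold almost surely.*

*(i) $\mathcal R$ is a finite union of disjoint compact intervals of positive length. The local time $L$ is continuous, and $\{L>0\}$ is the interior of $\mathcal R$.*

*(ii) For each $e\in\mathcal E$ there is exactly one time $\tau_e$ with $e\in\{X_{\tau_e-},X_{\tau_e}\}$. It lies in $(0,T)$ and is a continuity time of $X$. It is a local minimum time of $s_eW$, where $s_e=1$ for a left endpoint and $s_e=-1$ for a right endpoint.*

With constant coefficients the components can be counted, and no restriction on the jumps is needed.

**Theorem 2.** *Let $X$ be a Lévy process with Gaussian variance $\sigma^2>0$ and arbitrary Lévy measure $\Pi$. Then $N<\infty$ almost surely for every fixed $T$.*

*Now let $T$ be an independent exponential time of rate $q$, and let $g_q$ be the continuous density of $\int_0^\infty e^{-qt}P(X_t\in\cdot)\,dt$. The one-sided derivatives of $g_q$ at $0$ exist, and*
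$$E[N]=\frac{\sigma^2\,|g_q'(0+)\,g_q'(0-)|}{2q\,g_q(0)^2}\le\frac1{2q\sigma^2g_q(0)^2}.$$
*If $X$ is symmetric, equality holds and*
$$\lim_{q\downarrow0}E[N]=1+\frac1{\sigma^2}\int z^2\,\Pi(dz)\in[1,\infty].$$

**The estimator at the boundary.**

Let $B$ be a Brownian motion independent of $Z$. For $u\ge0$, define the random equivalent kernel
$$K_u(v)=\iota^\top\Gamma(u)^{-1}\mathbf K(v-u),\qquad\Gamma(u)=\int_0^\infty(\mathbf K\pi^\top)(v-u)\,Z(v)\,dv,\tag{4}$$
and the processes
$$G(u)=\sqrt2\int_0^\infty K_u(v)\sqrt{Z(v)}\,dB(v),\qquad Q(u)=\int_0^\infty K_u(v)(v-u)^{p+1}Z(v)\,dv.$$
Attach to the edges, listed in increasing order, independent copies $(G_e,Q_e)$ of $(G,Q)$ that are independent of $\mathcal F$. Joint convergence over the edges is understood on each event $\{N=k\}$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $h^{p+2}/\sqrt\delta\to c\in[0,\infty)$. Then, jointly over $e\in\mathcal E$ and locally uniformly in $u\ge0$,*
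$$\frac h{\sqrt\delta}\,(\hat\sigma_n^2-\sigma^2)(e+s_ehu)\xrightarrow{\mathcal S-\mathcal L}\sigma^3(e)\,G_e(u)+c\,s_e^{p+1}D(e)\,Q_e(u).$$
*Moreover $\sup_{\mathcal R}|\hat\sigma_n^2-\sigma^2|=O_P(\sqrt\delta/h)$. If $c=0$, then*
$$\frac h{\sqrt\delta}\,\sup_{x\in\mathcal R}|\hat\sigma_n^2(x)-\sigma^2(x)|\xrightarrow{\mathcal S-\mathcal L}\max_{e\in\mathcal E}\ \sigma^3(e)\sup_{u\ge0}|G_e(u)|<\infty.$$

**Corollary 1.** *If $c=0$ and $x_n$ is the largest or the smallest observation, then*
$$\frac{\hat\sigma_n^2(x_n)-\sigma^2(x_n)}{\hat\sigma_n^2(x_n)\,\big(2\sum_il_i(x_n)^2\big)^{1/2}}\Rightarrow\mathscr N(0,1).$$

**The integrated error.**

**Theorem 4.** *Under Assumptions 1–3,*
$$\int_{\mathcal R}(\hat\sigma_n^2-\sigma^2)^2dx=\frac{\delta\log(1/h)}h\Big(V\sum_{e\in\mathcal E}\sigma^6(e)+o_P(1)\Big)+h^{2p+2}\Big(\beta^2\int_{\mathcal R}D^2dx+o_P(1)\Big).$$

**Corollary 2.** *Let $p=1$, $\int K=1$, $4/5<\eta<1$ and $h=c_1(\delta\log(1/\delta))^{1/5}$ with $c_1>0$. Put*
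$$A_1=\int K^2\cdot\sum_{e\in\mathcal E}\sigma^6(e),\qquad A_2=\Big(\int u^2K(u)\,du\Big)^2\int_{\mathcal R}\big((\sigma^2)''\big)^2dx.$$
*Then*
$$\big(\delta\log(1/\delta)\big)^{-4/5}\int_{\mathcal R}(\hat\sigma_n^2-\sigma^2)^2dx\xrightarrow{P}\frac{A_1}{5c_1}+\frac{c_1^4A_2}4.$$
*When $A_2>0$, the limit is smallest at $c_1^5=A_1/(5A_2)$. The usual choice $h\asymp n^{-1/5}$ gives the larger order $n^{-4/5}\log n$.*

**Remark 3.3.** At an edge the bias keeps its interior order $h^{p+1}$, but its constant is random and the variance is larger by a factor of order $1/h$. Balancing the two gives the rate $n^{-(p+1)/(2p+4)}$. For the local linear estimator this is $n^{-1/3}$, against $n^{-2/5}$ in the interior.

The same exponent appears in regression with a deterministic design density that vanishes linearly (Hall et al. [14], Gaïffas [12]). There the equivalent kernel is deterministic, whereas (4) is not. The limit of the maximal error also differs from the classical Bickel–Rosenblatt type [6], since it needs neither centering nor a logarithm.

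**Remark 3.4.** The threshold removes the jumps from the responses but not from the design. If $\sigma$ is constant, the variance term in Theorem 4 is $N$ times its value for a continuous path. Theorem 2 gives the mean of this factor.

**Remark 3.5.** Theorem 1 extends Ray's theorem to processes with jumps. Barlow [4] and Mountford and Port [22] studied whether the range of a Lévy process is nowhere dense. For random walks, Vysotsky [27] studied the gaps in the range, and Mariz et al. [20] counted runs of visited sites. The two-point computation behind Theorem 2 is a continuous counterpart of that count.

Bessel limits at the global supremum are due to Asmussen, Glynn and Pitman [2] for Brownian motion, Ivanovs [17] for Lévy processes and Thøstesen [26] for diffusions. Those results concern the rescaled path. Here we also need the inner edges, the local time at all small scales and the joint limit with the estimation noise.

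**Remark 3.6.** Theorems 3 and 4 describe the estimator (3) with one bandwidth for all levels, and they are not minimax statements. We do not prove Theorems 1, 3 and 4 for jumps of infinite variation.

## 4. The proof of main results

The letter $C$ denotes a constant that may change between occurrences.

Let $F(x)=\int_0^xdy/\sigma(y)$ and $Y=F(X)$. By Itô's formula, $Y=Y_0+W+A$ with
$$A_t=\int_0^t\Big(\frac{\mu_s}{\sigma(X_s)}-\frac{\sigma'(X_s)}2\Big)ds+\sum_{s\le t}\Delta F(X_s).$$
We localize as follows. For large $k$, modify $\sigma$ outside $[-2k,2k]$, stop $A$ at $T$ or when $|X|+|\mu|$ exceeds $k$, and delete from $A$ and $U$ the jumps with $\Delta U>k$. With probability tending to one as $k\to\infty$, this leaves the path on $[0,T]$ unchanged. After multiplying $U$ by a constant and adding a drift, we may assume
$$X=F^{-1}(Y),\qquad Y=Y_0+W+A,\qquad|A_t-A_s|\le U_t-U_s\quad(s\le t).\tag{5}$$
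Here $U$ has bounded jumps and Lévy measure $\nu$, we have $c_0^{-1}\le\sigma\le c_0$, and the derivatives of $\sigma$ up to order $p+1$ are bounded and uniformly continuous.

The jumps of $Y$ are summable. Hence $\int_0^t1\{Y_s>y\}dW_s$ has a version continuous in $(t,y)$, and the local time $\ell_t^y$ of $Y$ is continuous except for jumps in $y$ of size $2\int_0^t1\{Y_s=y\}dA^c_s$ [23, §IV.7]. These jumps vanish because $|dA^c_s|\le C\,ds$. Thus $\ell$ is a jointly continuous occupation density, and $L(x)=\sigma(x)\ell_T^{F(x)}$.

For continuous piecewise linear $g$, the Meyer–Tanaka formula reads
$$g(Y_t)-g(Y_s)=\int_s^tg'(Y)\,dW+\frac12\int(\ell_t^y-\ell_s^y)\,g''(dy)+\Big[\int_s^tg'(Y)\,dA^c+\sum_{(s,t]}\Delta g(Y)\Big].\tag{6}$$
The bracket is at most $\|g'\|_\infty(U_t-U_s)$ in absolute value.

Every $(\mathcal F_t)$-Brownian motion $\tilde W$ is independent of $U$, and $\tilde W-U$ is a Lévy process with no positive jumps. So, for an independent standard exponential time $\zeta$, there is $\Phi\in(0,\infty)$ such that [5, §VII.1]
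$$P\Big(\sup_{t\le\zeta}(\tilde W_t-U_t)\le r\Big)=1-e^{-\Phi r}\le\Phi r.\tag{7}$$

We first prove three lemmas.

**Lemma 4.1.** *Let $H$ be a bounded stopping time and $0<r\le1$. Put*
$$\ell^{(r)}(z)=r^{-1}\big(\ell_{H+r^2}^{Y_H+rz}-\ell_H^{Y_H+rz}\big),$$
*and let $\lambda^{(r)}$ be the local time at time $1$ of $W^{(r)}_t=(W_{H+r^2t}-W_H)/r$. Then $E[\ell^{(r)}(z)^2\mid\mathcal F_H]\le C$. For $k,\theta>0$,*
$$P\Big(\sup_{|z|\le k}|\ell^{(r)}(z)-\lambda^{(r)}(z)|>\theta\ \Big|\ \mathcal F_H\Big)$$
*has a deterministic bound, independent of $H$, that tends to $0$ with $r$.*

*Proof.* Condition on $\mathcal F_H$, and rescale $Y$ and $U$ in the same way as $W$. Then $EU_1^{(r)}\le Cr$ and $E(U_1^{(r)})^2\le C$, so (6) gives the moment bound.

By (6) with $g(y)=(y-z)^+$, the second claim reduces to uniform convergence to zero of
$$M(z)=\int_0^1\big(1\{Y^{(r)}_t>z\}-1\{W^{(r)}_t>z\}\big)\,dW^{(r)}_t.$$
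By independence, $EM(z)^2\le\int_0^1P(|W_t^{(r)}-z|\le U_1^{(r)})\,dt\le Cr$. The Burkholder–Davis–Gundy inequality and the moment bound give $E|M(z)-M(z')|^4\le C|z-z'|^2$. Kolmogorov's criterion now gives the uniform convergence. ∎

The next lemma says that, once the path reaches a short interval, it soon covers it with local time.

**Lemma 4.2.** *Let $I$ be a closed interval of length $r$ and centre $y$, and let $I^+=(y-\frac32r,y+\frac32r)$. Put $H=\inf\{t:Y_t\in I^+\}$ and $H^*=T\wedge\inf\{t:\min_{z\in I}\ell_t^z>0\}$. For small $r$ and every $z\in\mathbb R$, on $\{H<T\}$,*
$$E[H^*-H\mid\mathcal F_H]\le Cr,\qquad E[\ell_{H^*}^z-\ell_H^z\mid\mathcal F_H]\le Cr.$$

*Proof.* Put $H_0=H$ and $H_{k+1}=\inf\{t\ge H_k+r^2:Y_t\in I^+\}$. Call trial $k$ a success if every level in $I$ gains local time during $[H_k,H_k+r^2]$. We have $I\subset Y_{H_k}+[-2r,2r]$. By Lemma 4.1 and Ray's theorem, for small $r$ each trial succeeds with conditional probability at least some $p_0>0$. So the event $\mathcal A_k\in\mathcal F_{H_k}$ that $H_k<T$ and all earlier trials failed has probability at most $(1-p_0)^k$, given $\mathcal F_H$.

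Let $d_k=|Y_{H_k+r^2}-y|$, so that $E[d_k\mid\mathcal F_{H_k}]\le Cr$. On $[H_k+r^2,H_{k+1})$ the local time at $y$ is constant. Apply (6) to $|\cdot-y|$ and put $\tilde W=-\int\operatorname{sgn}(Y-y)\,dW$. On this interval, the increment of $\tilde W-U$ since time $H_k+r^2$ stays below $d_k$. By (7) and the inequality $t\wedge T\le C(1-e^{-t})$,
$$E[(H_{k+1}-H_k)\wedge T\mid\mathcal F_{H_k}]\le Cr.$$
By Lemma 4.1, each trial adds at most $Cr$ to the expected local time at $y$. Summing over the events $\mathcal A_k$ proves the first bound, and the second for $z=y$.

For general $z$, apply (6) on $[H,H^*]$ to $g=|\cdot-z|-|\cdot-y|$. This function is $2$-Lipschitz and is maximal at $y$, so $g(Y_{H^*})-g(Y_H)\le3r$. Given $\mathcal F_H$, we obtain
$$E[\ell^z_{H^*}-\ell^z_H]\le E[\ell^y_{H^*}-\ell^y_H]+3r+2\,E[U_1]\,E[H^*-H]\le Cr.\qquad∎$$

**Lemma 4.3.** *Almost surely the following holds for all $\tau\in[0,T)$ and $z\in\{Y_{\tau-},Y_\tau\}$. Suppose that $Y-z$ has a constant sign $s_+$ just after $\tau$ and, if $\tau>0$, a constant sign $s_-$ just before $\tau$. Then $\tau>0$, $U$ is continuous at $\tau$, $s_-=s_+$, and $\tau$ is a local minimum time of $s_+W$.*

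*Proof.* We first show that, for $r>0$ and $\varepsilon,\theta\in(0,1)$,
$$P\Big(\sup_{[0,\varepsilon]}(W-U)\le r\Big)\le C_\varepsilon r,\qquad P\Big(\sup_{[0,\varepsilon]}(W-U)\le r<\sup_{[0,\theta]}W\Big)\le C_\varepsilon r(r+\sqrt\theta).\tag{8}$$
At the cost of a factor $1/P(\zeta\le\varepsilon)$, we may replace $\varepsilon$ by $\zeta$. The first bound is then (7).

For the second, let $H_r$ be the hitting time of $r$ by $W$, and put $\varrho=r-W_{\theta\wedge H_r}$. Then $E\varrho=r$ and $E\varrho^2=r^2+E[\theta\wedge H_r]\le r^2+2r\sqrt\theta$. The Markov property at time $\theta$ and (7) give
$$P\Big(\sup_{[0,\zeta]}(W-U)\le r,\ \sup_{[0,\theta]}W\le r\Big)\ge e^{-\theta}E[1-e^{-\Phi\varrho}]\ge\Phi r-Cr(r+\sqrt\theta).$$
Subtracting this from (7) proves (8).

Now let $\tau$ and $z$ be as in the statement, and write $Y_{\tau+}=Y_\tau$ and $U_{\tau+}=U_\tau$. If $z=Y_{\tau\pm}$, then (5) gives, for some $\varepsilon>0$,
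$$-s_\pm(W_{\tau\pm t}-W_\tau)\le|U_{\tau\pm t}-U_{\tau\pm}|,\qquad0<t\le2\varepsilon.\tag{9}$$
At a deterministic time, each of these two conditions has probability zero by (8). By the Mecke formula for the Poisson measure of jumps of $U$, neither holds at a jump time of $U$. Hence $\tau>0$, $U$ is continuous at $\tau$, and both conditions hold.

Fix the signs and a rational $\varepsilon$. Let $\mathcal B$ be the event that some continuity time $\tau\in(2\varepsilon,T)$ of $U$ satisfies both conditions (9), and that $s_+(W_{\tau+t}-W_\tau)<0$ for arbitrarily small $t>0$.

Fix $\theta$ and cut $[0,T]$ into $k$ equal intervals. For such an interval $[t',t'']$, let $r$ be the oscillation of $W$ on it plus $U_{t''}-U_{t'}$. On $\mathcal B$, for all large $k$, the interval containing $\tau$ has three properties:

- $r\le\sqrt\theta$;
- the increments of $-s_-W$ and the absolute increments of $U$, read backwards from $t'$, realize the first event in (8);
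- the increments of $-s_+W$ and of $U$, read forwards from $t''$, realize the second event in (8).

The three pieces of path are independent. A given interval therefore has these properties with probability at most $C_\varepsilon\sqrt\theta\,E[r^2]\le C_\varepsilon\sqrt\theta/k$. Summing over the intervals and using Fatou's lemma gives $P(\mathcal B)\le C_\varepsilon\sqrt\theta$. Since $\theta$ is arbitrary, $\mathcal B$ is null.

The same argument applies on the left of $\tau$. Thus $s_\pm(W_{\tau\pm t}-W_\tau)\ge0$ for small $t$. As $W$ has no point of increase or decrease, $s_-=s_+$. ∎

### 4.1. The proof of Theorem 1

It suffices to prove the statements for $Y$. Let $\mathcal R_{s,t}$ be the closure of $Y([s,t])$, and let $\mathcal Z_{s,t}=\{z\in\mathcal R_{s,t}:\ell_t^z=\ell_s^z\}$.

**First Step: $\mathcal Z_{0,T}$ is finite, and only finitely many jumps pass over each of its points.**

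By time reversal, the Brownian local time at time $1$ and level $W_1$ is positive. Lemma 4.1 with $H=T-r^2$ and $r\to0$ therefore gives $\ell_T^{Y_T}>0$ almost surely. Since $Y$ is continuous at $T$, we have $\mathcal Z_{0,T}\subset\mathcal R_{0,T-\varepsilon}$ for some random $\varepsilon>0$. So it is enough to treat $\mathcal Z_{0,T}\cap\mathcal R_{0,T-\varepsilon}$ for fixed $\varepsilon$.

Cut $\mathbb R$ into cells $I$ of length $r$, with the times $H_I,H_I^*$ of Lemma 4.2. If $I$ meets $\mathcal Z_{0,T}\cap\mathcal R_{0,T-\varepsilon}$, then the event $\mathcal B_I=\{H_I\le T-\varepsilon,\ H_I^*=T\}$ occurs. Lemma 4.2 gives $P(\mathcal B_I\mid\mathcal F_{H_I})\le Cr/\varepsilon$.

Let $N_I$ be the number of jumps of $Y$ in $[0,T]$ that pass over all of $I$. The number of those occurring up to time $H_I$ is $\mathcal F_{H_I}$-measurable. Each such jump requires $\Delta U_t\ge|Y_{t-}-y|$, where $y$ is the centre of $I$. By compensation and Lemma 4.2, the conditional mean number of them in $(H_I,H_I^*]$ is at most
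$$\int\nu\big([\,|z-y|,\infty)\big)\,E[\ell^z_{H_I^*}-\ell^z_{H_I}\mid\mathcal F_{H_I}]\,dz\le Cr\int z\,\nu(dz).$$
Therefore
$$E[(1+N_I)1_{\mathcal B_I}]\le C_\varepsilon\,r\,\big(P(H_I<T)+EN_I\big).$$
Pathwise, $r\sum_IN_I\le U_T$ and $r\sum_I1\{H_I<T\}\le2\sup_{[0,T]}|W|+U_T+4r$. Hence $E\sum_I(1+N_I)1_{\mathcal B_I}\le C_\varepsilon$, uniformly in small $r$.

As $r\to0$, distinct points fall into distinct cells, and a jump passing strictly over a point eventually passes over its cell. Fatou's lemma proves the claim.

**Second Step: each point of $\mathcal Z_{0,T}$ is reached only once.**

Fix a rational $s\in(0,T)$. The First Step applies on $[0,s]$ and on $[s,T]$. In particular, $\mathcal Z_{0,s}$ is a finite $\mathcal F_s$-measurable set. For each of its points $z$, apply Lemma 4.2 to $Y_{s+\cdot}-z$ and $I=[-r/2,r/2]$. This gives
$$P(z\in\mathcal Z_{s,T}\cap\mathcal R_{s,T-\varepsilon})\le Cr/\varepsilon$$
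for all small $r$. Hence $\mathcal Z_{0,s}\cap\mathcal Z_{s,T}=\emptyset$ almost surely, for all rational $s$.

If $z\in\mathcal Z_{0,T}$ belonged to $\{Y_{t-},Y_t\}$ at two different times, it would lie in this intersection for any rational $s$ between them. So there is exactly one such time $\tau$, and $\tau<T$.

**Third Step: conclusion.**

In a punctured neighbourhood of $\tau$, neither $Y_t$ nor $Y_{t-}$ equals $z$, and no jump passes over $z$. So $Y-z$ has a constant sign on each side of $\tau$, and Lemma 4.3 applies. Outside that neighbourhood, $Y$ stays at a positive distance from $z$. Thus the range lies locally on one side of $z$, and $z\in\partial\mathcal R_{0,T}$.

Conversely, $\{\ell_T>0\}$ is an open subset of $\mathcal R_{0,T}$. Hence $\partial\mathcal R_{0,T}=\mathcal Z_{0,T}$, and this set is finite. Finally, $\mathcal R_{0,T}$ has no isolated point, because it is the support of an absolutely continuous measure. This proves (i), and Lemma 4.3 gives (ii). ∎

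### 4.2. The proof of Theorem 2

Let $T$ be exponential, write $g=g_q$, and let $\Psi$ be the characteristic exponent of $X$. Then $\operatorname{Re}\Psi(\theta)\ge\sigma^2\theta^2/2$, and $\Psi(\theta)\sim\sigma^2\theta^2/2$ at infinity. It follows [5, §§II.5, V.1] that
$$g(x)=\frac1{2\pi}\int\frac{e^{-i\theta x}}{q+\Psi(\theta)}\,d\theta,$$
that the occupation measure is absolutely continuous, and that $X$ hits $x$ before $T$ with probability $g(x)/g(0)$. The range and its closure differ by a countable set, so $E|\mathcal R|=1/(qg(0))$.

Put $a(r)=g(0)-g(r)$. The strong Markov property makes $g/g(0)$ supermultiplicative. So $a$ is subadditive, and the limits $a_\pm=\lim_{r\downarrow0}a(\pm r)/r$ exist. By dominated convergence,
$$a_++a_-=\lim_{r\downarrow0}\frac1{\pi r}\int\frac{1-\cos r\theta}{q+\Psi(\theta)}\,d\theta=\frac2{\sigma^2}.$$

Let $P_0(x)$ and $P_1(x)$ be the probabilities that the pair $\{x,x+r\}$ is hit before $T$, first at $x$ and first at $x+r$ respectively. By the strong Markov property,
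$$g(x)=P_0(x)g(0)+P_1(x)g(-r),\qquad g(x+r)=P_0(x)g(r)+P_1(x)g(0).$$
Integrate both equations in $x$, using $\int g=1/q$, and solve. This gives
$$E|\mathcal R\cup(\mathcal R-r)|=\int(P_0+P_1)\,dx=\frac1q\Big(g(0)-\frac{a(r)a(-r)}{a(r)+a(-r)}\Big)^{-1}.$$
Consequently
$$\lim_{r\downarrow0}\frac1r\,E|(\mathcal R-r)\setminus\mathcal R|=\frac{\sigma^2a_+a_-}{2q\,g(0)^2}.$$

By subadditivity, $r^{-1}|(\mathcal R-r)\setminus\mathcal R|$ increases along $r=2^{-k}$. Its limit is half the perimeter of $\mathcal R$ [13]. That is, the limit is finite exactly when $\mathcal R$ is a finite union of intervals up to a null set, and it then equals their number. Since $\mathcal R$ is the support of an absolutely continuous measure, it then equals the union of those closed intervals. Monotone convergence gives the formula for $E[N]$. Also $a_+a_-\le\sigma^{-4}$, with equality when $X$ is symmetric.

In the symmetric case, $\Psi(\sqrt q\,\theta)/q\to v\theta^2/2$ for $\theta\neq0$, where $v=\sigma^2+\int z^2\Pi(dz)$. Dominated convergence gives $q\,g_q(0)^2\to1/(2v)$, which is the stated limit.

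By Fubini's theorem, $N<\infty$ almost surely for almost every fixed horizon. Every horizon is a sum of two such horizons, so this holds for all of them. ∎

### 4.3. The proof of Theorem 3

By Theorem 1, each $\tau_e$ is the time of the minimum of $s_eW$ on a rational interval $[a,b]\subset(0,T)$ on which $s_e(X-e)\ge0$. We may choose these intervals disjoint. This partitions $\Omega$ into countably many events, on each of which the intervals and signs are fixed. By Lemma 2.1, we may work on one such event.

Replacing $X$ by $-X$ exchanges left and right edges. We therefore describe a left edge $e$, with $\varsigma=\sigma(e)$ and the notation of Lemma 2.2. Constants in pathwise estimates may depend on $\omega$. The first four steps do not use the condition on $h^{p+2}/\sqrt\delta$.

**First Step: the design density near an edge.**

For fixed $[a,b]$, the time $\tau$ is independent of $U$. Markov's inequality and the Borel–Cantelli lemma give $|U_t-U_\tau|\le C|t-\tau|^{1-\varepsilon}$ for every $\varepsilon>0$. With (5) and Lemma 2.2(i), this yields, on $[a,b]$ and for every $\varepsilon>0$,
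$$Y_t-Y_\tau=R_t+O(R_t^{2-\varepsilon}),\qquad X_t-e=\varsigma R_t+O(R_t^{2-\varepsilon}).\tag{10}$$
Together with Theorem 1(ii), we obtain the following property.

**(L)** *For every $\varepsilon>0$, the times at which $|X_t-e|\le v$ lie in an interval around $\tau$ whose length and $U$-increment are at most $Cv^{2-\varepsilon}$.*

Fix $\varepsilon\in(0,1/4)$, and put $w=v^{1+\varepsilon}$, $I=[v-w,v+w]$ and $\tilde\ell(y)=\ell_T^{Y_\tau+y}$. We claim that
$$\sup_{y\in I}\big|\tilde\ell(y)/\lambda(v)-1\big|\to0\qquad(v\downarrow0).\tag{11}$$

For small $y$, all of $\tilde\ell(y)$ is accumulated during $[a,b]$. Apply (6) on $[a,b]$ to $g=(\cdot-z)^+-(\cdot-z')^+$, where $z<z'$ lie in $Y_\tau+I$. The left side vanishes for small $v$. Only times with $\min(Y_{t-},Y_t)\le Y_\tau+2v$ contribute to the bracket, which is therefore $O(v^{3/2})$ by (L).

By Lemma 2.3(i) and the Borel–Cantelli lemma, for all large $k$ and all dyadic intervals $I'\subset[-k,k]$ of length $2^{-k}$,
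$$\Big|\int_a^b1_{I'}(Y)\,dW\Big|\le k\Big(\int_{I'}\ell_T^y\,dy+4^{-k}\Big)^{1/2}.$$
Decompose $(z,z')$ into dyadic intervals, at most two of each length. This gives
$$\operatorname{osc}_I\tilde\ell\le Cv^{3/2}+C\log(1/w)\big(w\max\nolimits_I\tilde\ell+w^2\big)^{1/2}.$$
By Lemma 2.2(i), $v^{3/2}+w\log^2(1/w)=o(\lambda(v))$. So $\operatorname{osc}_I\tilde\ell=o(\max_I\tilde\ell+\lambda(v))$.

The same argument for $W$ shows that $\lambda\sim\lambda(v)$ uniformly on $[v-2w,v+2w]$. By (10), $\int_I\tilde\ell$ lies between the integrals of $\lambda$ over $I$ shrunk and enlarged by $v^{3/2}=o(w)$. Thus the mean of $\tilde\ell$ on $I$ is asymptotic to $\lambda(v)$, and (11) follows.

Let $f=L/\sigma^2$ be the occupation density of $X$, and let $d(x)$ be the distance from $x$ to $\mathcal E$. By (11), $f(e+v)\sim\lambda(v/\varsigma)/\varsigma$. In the interior of $\mathcal R$, $f$ is continuous and positive by Theorem 1. Hence, for $x\in\mathcal R$ and every $\varepsilon>0$,
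$$C^{-1}d(x)^{1+\varepsilon}\le f(x)\le Cd(x)^{1-\varepsilon},\tag{12}$$
$$f(x')/f(x)\to1\quad\text{uniformly as }|x-x'|\to0\text{ with }|x-x'|<d(x)^{1+\varepsilon},\tag{13}$$
$$\int_{\mathcal R\cap\{d>v\}}\frac{\sigma^4}f\,dx\sim\frac12\log\frac1v\sum_{e\in\mathcal E}\sigma^6(e)\qquad(v\downarrow0).\tag{14}$$

**Second Step: bounds over the whole range.**

Put $\rho=\rho(x)=d(x)+h$ and $m=\lfloor h/\sqrt\delta\rfloor$. By Assumption 3, $m$ grows at least like a positive power of $n$. For Lipschitz $g$ with compact support, uniformly in $x\in\mathcal R$,
$$\frac\delta h\sum_ig(u_i)-\int g(u)f(x+hu)\,du\prec\frac\rho m.\tag{15}$$
Indeed, for $t\in[t_{i-1},t_i]$,
$$g(u_i)-g\big((X_t-x)/h\big)\prec m^{-1}1\{|X_t-x|\le Ch\}+\Delta_iU/h,$$
and the left side vanishes unless $X$ comes within $Ch$ of $x$ during $[t_{i-1},t_i]$. Integrate in $t$, sum over $i$ and divide by $h$. The first term contributes $\prec\rho/m$ by (12). The second contributes $\prec\delta\rho^2/h^2\prec\rho/m$ by (L).

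The set of $u$ with $K(u)\ge K(0)/2$, $x+hu\in\mathcal R$ and $d(x+hu)\ge\rho/C$ contains an interval of fixed length. So (12) and (15) give
$$\|S_n(x)^{-1}\|\prec1/\rho,\qquad\#\{i:|u_i|\le3\}\prec h\rho/\delta,\qquad l_i(x)\prec\delta/(h\rho).$$

Write $\sigma_{i-1}=\sigma(X_{t_{i-1}})$ and
$$q_i=(\Delta_iX)^21\{(\Delta_iX)^2\le\vartheta\}-\sigma_{i-1}^2(\Delta_iW)^2,\qquad M_{n,k}(x)=\frac1h\sum_{i\le k}\mathbf K(u_i)\sigma_{i-1}^2\xi_i.$$
With $M_n=M_{n,n}$, we have $\hat\sigma_n^2-\sigma^2=b_n+\psi_n+r_n$, where $\psi_n=\iota^\top S_n^{-1}M_n$ and $r_n=\sum_il_iq_i/\delta$. Since the weights reproduce polynomials of degree $p$, the bias is
$$b_n(x)=\sum_il_i\big(\sigma_{i-1}^2-\sigma^2(x)\big)=h^{p+1}\Big(D(x)\sum_il_iu_i^{p+1}+o(1)\sum_i|l_i|\Big).\tag{16}$$
We claim that, uniformly on $\mathcal R$,
$$\max_k|M_{n,k}|\prec\sqrt{\frac{\delta\rho}h},\qquad\psi_n\prec\sqrt{\frac\delta{h\rho}},\qquad r_n=o\Big(\sqrt{\frac\delta{h\rho}}\Big).\tag{17}$$
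The first two bounds follow from Lemma 2.3(ii).

For the third, (5) gives $\Delta_iX=\sigma_{i-1}\Delta_iW+O((\Delta_iW)^2+\Delta_iU)$. Put $\upsilon_i=1\wedge(\Delta_iU/\sqrt\vartheta)$. For large $n$, the increment is not truncated when $\upsilon_i$ is below a small constant, and $|q_i|\le C\vartheta$ in all cases. Hence $q_i\prec\delta^{3/2}+\vartheta\upsilon_i$.

We have $E\upsilon_i\le C\delta/\sqrt\vartheta$. For predictable $c_i\in\{0,1\}$, the process $\exp\sum_{i\le k}c_i(\upsilon_i-2E\upsilon_i)$ is a supermartingale. Apply this with $c_i=1\{X_{t_{i-1}}\in[jh,(j+3)h]\}$ for $|j|\le n$, and take a union bound. This gives $\sum_{|u_i|\le1}\upsilon_i\prec h\rho/\sqrt\vartheta+1$, and so $r_n\prec\sqrt\vartheta+\vartheta/(h\rho)$. The ratio of this bound to $\sqrt{\delta/(h\rho)}$ is at most $C\sqrt{\vartheta h/\delta}+\vartheta/(h\sqrt\delta)$. By Assumption 3 it is polynomially small, which proves (17).

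Fix $\gamma\in(0,1/10)$ so small that $h+m^{-1/2}\le h^{7\gamma}$ for large $n$. On $\mathcal R_n=\{x\in\mathcal R:d(x)\ge h^{1-\gamma}\}$, relations (12), (13), (15) and (16) give, uniformly,
$$\frac\delta h\sum_ig(u_i)=f(x)\Big(\int g+o(1)\Big),\qquad b_n(x)=h^{p+1}\big(\beta D(x)+o(1)\big).\tag{18}$$

**Third Step: separating the design from the noise near an edge.**

Group the increments into blocks of $m$. Put $T_k=km\delta$, and let $\mathcal G_n$ be generated by all the $W_{T_k}$. For $T_k\in[a,b]$, define
$$v_k=\frac1h\Big(W_{T_k}-\min_{T_j\in[a,b]}W_{T_j}\Big),\qquad\chi_k=\frac1\delta\sum_{i=km+1}^{(k+1)m}\xi_i-\frac{(W_{T_{k+1}}-W_{T_k})^2-m\delta}{m\delta}.$$
The mean and the variance of a Gaussian sample are independent. So the $\chi_k$ are independent centred $\chi^2_{m-1}$ variables, and they are independent of $\mathcal G_n$.

Let $\Lambda_n$ be the $\mathcal G_n$-measurable measure with mass $m\delta/h^2$ at each $v_k$. For $z\ge0$ and $y\in[c_0^{-1},c_0]$, put
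$$\Gamma_n(z,y)=\int(\mathbf K\pi^\top)(y(v-z))\,\Lambda_n(dv),\qquad\Xi_n(z,y)=\frac{\sqrt\delta}h\sum_k\mathbf K(y(v_k-z))\,\chi_k.$$
Let $x=e+hu$ with $0\le u\le2h^{-\gamma}$, and put $z=u/\varsigma$. We claim that, uniformly in $u$ and for $g$ as in (15),
$$\frac\delta{h^2}\sum_ig(u_i)=\int g(\varsigma(v-z))\,\Lambda_n(dv)+o(h^{2\gamma})=\int_0^\infty g(\varsigma(v-z))Z_h(v)\,dv+o(h^{2\gamma}),\tag{19}$$
$$\frac h{\sqrt\delta}\,\psi_n(x)=\varsigma^2\,\iota^\top\Gamma_n(z,\varsigma)^{-1}\,\Xi_n(z,\varsigma)+o(h^\gamma).\tag{20}$$

For $i$ in block $k$, put $\tilde u_i=\varsigma(v_k-z)$, and put $\tilde u_i=\infty$ if $T_k\notin[a,b]$. Consider the indices with $|u_i|\le C$ or $|\tilde u_i|\le C$. By (L) and Lemma 2.2(i), there are $\prec h^{2-2\gamma}/\delta$ of them. For each of them, (10) and Lévy's modulus of continuity give
$$|u_i-\tilde u_i|+|\sigma_{i-1}^2-\varsigma^2|\prec h^{1-2\gamma}+\sqrt{m\delta}/h\prec h^{5\gamma}.$$
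Replacing $u_i$ by $\tilde u_i$ therefore changes the left side of (19) by $\prec h^{3\gamma}$. This is the first equality. The second follows in the same way, by comparing $v_k$ with $R_t/h$ on block $k$. It involves only $W$, and it holds uniformly with any $y\in[c_0^{-1},c_0]$ in place of $\varsigma$ and any $z\le Ch^{-\gamma}$.

For (20), apply Lemma 2.3(ii) to the predictable weights
$$c_i(x,y,x')=\mathbf K(u_i)\sigma_{i-1}^2-y^2\,\mathbf K\big((yW_{T_k}-x')/h\big)1\{T_k\in[a,b]\}.$$
Then substitute the random values $x=e+hu$, $y=\varsigma$ and $x'=\varsigma\min_jW_{T_j}+hu$. This gives
$$\frac{M_n(x)}{\sqrt\delta}-\frac{\varsigma^2}{h\sqrt\delta}\sum_i\mathbf K(\tilde u_i)\xi_i\prec h^{4\gamma}.$$
By the same lemma on the grid $(T_k)$, replacing each block sum of the $\xi_i$ by $\delta\chi_k$ costs $\prec h^{-\gamma}m^{-1/2}$. Thus $M_n/\sqrt\delta-\varsigma^2\Xi_n\prec h^{4\gamma}$. Since $\|(S_n/h)^{-1}\|\prec1$ and $M_n/\sqrt\delta\prec h^{-\gamma/2}$, (20) follows from (19).

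**Fourth Step: the limit and its tails.**

By (19) and Lemma 2.2(ii), $\Lambda_n$ converges stably to $Z(v)\,dv$ in the vague topology.

Given $\mathcal G_n$, the variable $\sqrt\delta\,h^{-1}\sum_kg(v_k)\chi_k$ is a sum of independent centred terms. Its variance is $2(1-1/m)\int g^2d\Lambda_n$. The sum of the fourth moments is at most $Cm\delta h^{-2}\int g^4d\Lambda_n=o_P(1)$. So its conditional characteristic function at $t$ is $\exp(-t^2\int g^2d\Lambda_n)+o_P(1)$.

Put $a_j=\Lambda_n([j-c_0,j+1+c_0])$. For $\theta,\theta'$ in the rectangle $[j,j+1]\times[c_0^{-1},c_0]$, we have
$$E\big[|\Xi_n(\theta)|^4\mid\mathcal G_n\big]\le Ca_j^2,\qquad E\big[|\Xi_n(\theta)-\Xi_n(\theta')|^4\mid\mathcal G_n\big]\le Ca_j^2|\theta-\theta'|^4,$$
with $C$ deterministic. Kolmogorov's criterion gives tightness. For the supremum $\Xi_j^*$ of $|\Xi_n|$ on this rectangle, it also gives
$$E\big[(\Xi_j^*)^4\mid\mathcal G_n\big]\le Ca_j^2.\tag{21}$$

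The pair $(\Lambda_n,\Xi_n)$ is a function of $W$, and every bounded function of $W$ is an $L^1$ limit of $\mathcal G_n$-measurable variables. Hence, jointly with $\Lambda_n$ and locally uniformly in $(z,y)$,
$$\Xi_n(z,y)\xrightarrow{\mathcal S-\mathcal L}\sqrt2\int_0^\infty\mathbf K(y(v-z))\sqrt{Z(v)}\,dB(v).$$
Different edges use disjoint blocks, so their limits are independent.

By Lemma 2.1 we may put $y=\varsigma$. The pair $(\varsigma Z(\cdot/\varsigma),\sqrt\varsigma B(\cdot/\varsigma))$ has the law of $(Z,B)$ and is independent of $\mathcal F$; denote it by $(Z_e,B_e)$. After a change of variables, (19) and (20) give, jointly and locally uniformly in $u$,
$$\frac\delta{h^2}\sum_ig(u_i)\xrightarrow{\mathcal S-\mathcal L}\frac1{\varsigma^2}\int_0^\infty g(v-u)Z_e(v)\,dv,\qquad\frac h{\sqrt\delta}\,\psi_n(e+hu)\xrightarrow{\mathcal S-\mathcal L}\varsigma^3G_e(u).\tag{22}$$

It remains to control large $u$. Work on $\Omega_{h,\kappa}$ with $n$ large, and let $c_0+3\le j\le2c_0h^{-\gamma}$. By (19), $a_j$ and the eigenvalues of $\Gamma_n(z,y)$, for $z\in[j,j+1]$, are within a factor $C_\kappa$ of $Z_h(j)$. The constant $C_\kappa$ is deterministic and does not depend on $\gamma$. For these $z$ we get
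$$\sum_i|l_i|\le C_\kappa,\qquad|\Gamma_n^{-1}\Xi_n|\le C_\kappa\,\Xi_j^*/a_j.\tag{23}$$
The definition of $\Omega_{h,\kappa}$ and Lemma 2.2(i) also give, with $j$ in the same range,
$$\sum_{j\ge j_1}a_j^{-2}\le C_\kappa j_1^{-1/2},\qquad\sum_ja_j^{-1}\le C_\kappa\int_h^{3c_0h^{1-\gamma}}\frac{dv}{\lambda(v)}\le C_\kappa\gamma\log\frac1h.$$
The two sums are $\mathcal G_n$-measurable. Using (21), apply the conditional Markov inequality to $\sum_{j\ge j_1}(\Xi_j^*/a_j)^4$ and to $\sum_j(\Xi_j^*/a_j)^2$. With (20), (22), (23) and Lemma 2.2(iii), we obtain, for every $\theta>0$,
$$\lim_{u_0\to\infty}\limsup_nP\Big(\sup_{u_0\le u\le2h^{-\gamma}}\frac h{\sqrt\delta}|\psi_n(e+hu)|>\theta\Big)=0,\tag{24}$$
$$\lim_{\gamma\to0}\limsup_nP\Big(\int_e^{e+2h^{1-\gamma}}\psi_n^2\,dx>\theta\,\frac{\delta\log(1/h)}h\Big)=0.\tag{25}$$

**Fifth Step: conclusion.**

By (22), $\sum_i|l_i|$ is tight and $\sum_il_iu_i^{p+1}$ converges stably to $Q_e(u)$, locally uniformly in $u$. The first assertion now follows from (16), (17) and (22).

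By (16), (18), (22) and (23), $\sup_{\mathcal R}|b_n|=O_P(h^{p+1})$. By (17), $h\,r_n/\sqrt\delta\to0$ uniformly on $\mathcal R$, and $h\,\psi_n/\sqrt\delta\prec h^{\gamma/2}$ on $\mathcal R_n$. Together with (22) and (24), this proves the assertions on the supremum. The limit is finite because (22) and (24) imply that $\sup_{u\ge u_0}|G(u)|\to0$ in probability as $u_0\to\infty$. ∎

*Proof of Corollary 1.* By (10), $x_n$ is at distance $\prec\sqrt\delta$ from an extreme edge $e$, so it corresponds to $u\to0$. By (22), $h^2\delta^{-1}\sum_il_i(x_n)^2$ converges stably to $\varsigma^2\int K_0^2Z_e$, jointly with the error, where $K_0$ is built from $Z_e$. Given $Z_e$, the variable $G_e(0)$ is centred normal with variance $2\int K_0^2Z_e$. ∎

### 4.4. The proof of Theorem 4

**First Step: the squared noise averages out on $\mathcal R_n$.**

Put $w=h^{1-\gamma/2}$, and consider the cells $I=[jw,(j+1)w]$ with $|j|\le n$. If $I\subset\mathcal R_n$, then $f$ and $\rho$ are constant on $I$ up to a factor $1+o(1)$, uniformly in $I$, by (13). Expanding the square gives
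$$\int_IM_nM_n^\top dx=2\delta^2\sum_ig_i+\sum_ig_i(\xi_i^2-2\delta^2)+\sum_i(c_i+c_i^\top)\xi_i,$$
with the predictable matrices
$$g_i=\frac{\sigma_{i-1}^4}{h^2}\int_I(\mathbf K\mathbf K^\top)(u_i)\,dx,\qquad c_i=\frac{\sigma_{i-1}^2}h\int_I\mathbf K(u_i)M_{n,i-1}^\top\,dx.$$
By (18), the first sum equals
$$\frac{2\delta}h\int_I\sigma^4f\,dx\,\big(S^*+o(1)\big).$$
By (12), it has size $\delta w\rho/h$ up to factors $n^{\pm\varepsilon}$.

We have $|g_i|\le C/h$, and $c_i\prec\sqrt{\delta\rho/h}$ by (17). Both vanish except for $\prec w\rho/\delta$ indices. By Lemma 2.3(ii), the second and third sums are respectively
$$\prec\frac{\delta w\rho}h\sqrt{\frac\delta{w\rho}}\qquad\text{and}\qquad\prec\frac{\delta w\rho}h\sqrt{\frac hw}.$$
The square roots are at most $1/m$ and $h^{\gamma/4}$, so both sums are negligible. Since $S_n=f\,(S+o(1))$ on $\mathcal R_n$, we conclude that, uniformly over these cells,
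$$\int_I\psi_n^2\,dx=\big(2V+o(1)\big)\frac\delta h\int_I\frac{\sigma^4}f\,dx.\tag{26}$$

**Second Step: the variance term.**

The cells contained in $\mathcal R_n$ cover $\{x\in\mathcal R:d(x)\ge2h^{1-\gamma}\}$. By (26) and (14), the integral of $\psi_n^2$ over their union is
$$\big(1-\gamma+o(1)\big)\frac{\delta\log(1/h)}h\,V\sum_{e\in\mathcal E}\sigma^6(e).$$
The rest of $\mathcal R$ is controlled by (25). Letting $\gamma\to0$ gives
$$\frac h{\delta\log(1/h)}\int_{\mathcal R}\psi_n^2\,dx\xrightarrow{P}V\sum_{e\in\mathcal E}\sigma^6(e).$$

**Third Step: the remaining terms.**

Since $\int_{\mathcal R}dx/\rho=O(\log(1/h))$, (17) gives $\int_{\mathcal R}r_n^2\,dx=o(\delta\log(1/h)/h)$.

The set $\mathcal R\setminus\mathcal R_n$ has length $O(h^{1-\gamma})$, and $b_n\prec h^{p+1}$ on it. So (18) gives
$$\int_{\mathcal R}b_n^2\,dx=h^{2p+2}\Big(\beta^2\int_{\mathcal R}D^2dx+o(1)\Big).$$

For the cross term, fix $v>0$. On $\{d\le v\}$, the integral of $b_n^2$ is at most $Cvh^{2p+2}$ for large $n$. On $\{d>v\}$, the integral of $\psi_n^2$ is $O(\delta/h)$ by (26). Apply the Cauchy–Schwarz inequality on each set and let $v\to0$. This gives
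$$\int_{\mathcal R}|b_n\psi_n|\,dx=o_P\Big(h^{p+1}\sqrt{\delta\log(1/h)/h}\Big).$$
The cross terms involving $r_n$ are negligible by the same inequality. This proves Theorem 4. Corollary 2 follows by substitution, since $\log(1/h)\sim\frac15\log(1/\delta)$. ∎

## References

[1] Aldous, D. J. and Eagleson, G. K. (1978). On mixing and stability of limit theorems. *Ann. Probab.* **6**.

[2] Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* **5**.

[3] Bandi, F. M. and Phillips, P. C. B. (2003). Fully nonparametric estimation of scalar diffusion models. *Econometrica* **71**.

[4] Barlow, M. T. (1981). Zero-one laws for the excursions and range of a Lévy process. *Z. Wahrsch. Verw. Gebiete* **55**.

[5] Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

[6] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**.

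[7] Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. *Theory Probab. Appl.* **28**.

[8] Duffy, J. A. (2015). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. arXiv:1505.01787.

[9] Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall.

[10] Fan, J. and Zhang, C. (2003). A reexamination of diffusion estimators with applications to financial model validation. *J. Amer. Statist. Assoc.* **98**.

[11] Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.* **30**.

[12] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14**.

[13] Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Anal. Stereol.* **30**.

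[14] Hall, P., Marron, J. S., Neumann, M. H. and Titterington, D. M. (1997). Curve estimation when the design density is low. *Ann. Statist.* **25**.

[15] Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. *Bernoulli* **5**.

[16] Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *J. Appl. Probab.* **21**.

[17] Ivanovs, J. (2018). Zooming in on a Lévy process at its supremum. *Ann. Appl. Probab.* **28**.

[18] Jacod, J. (2000). Non-parametric kernel estimation of the coefficient of a diffusion. *Scand. J. Statist.* **27**.

[19] Mancini, C. and Renò, R. (2011). Threshold estimation of Markov models with jumps and interest rate modeling. *J. Econometrics* **160**.

[20] Mariz, A. M., van Wijland, F., Hilhorst, H. J., Gomes Júnior, S. R. and Tsallis, C. (2001). Statistics of the one-dimensional Riemann walk. *J. Stat. Phys.* **102**.

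[21] Mörters, P. and Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.

[22] Mountford, T. S. and Port, S. C. (1991). The range of a Lévy process. *Ann. Probab.* **19**.

[23] Protter, P. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.

[24] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

[25] Song, Y. and Wang, H. (2017). Central limit theorems of local polynomial threshold estimators for diffusion processes with jumps. arXiv preprint.

[26] Thøstesen, J. D. (2021). Local behavior of diffusions at the supremum. arXiv:2111.09048.

[27] Vysotsky, V. (2015). Limit theorems for random walks that avoid bounded sets, with applications to the largest gap problem. *Stochastic Process. Appl.* **125**.
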